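# Global Convergence of Recurrent Networks with One Wide Layer and a Narrow Feedback Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence guarantees for backpropagation through time on nonlinear networks keep the recurrent weights close to a random initialization. We prove that, if a narrow feedback loop reads from one wide layer, gradient descent reaches zero loss at a geometric rate from *every* initialization of the loop. No stability of the dynamics is assumed. The wide layer may be frozen or trained with a smaller step size. For almost every reservoir whose scalar output is fed back, $2N-1$ neurons suffice to learn any $N$ targets, and this number is optimal for linear reservoirs. For Elman networks, an input layer of width $N$ suffices, and the hidden state can have constant size.

## 1 Introduction

The loss of a recurrent network is a badly behaved function of its weights. Gradients can vanish or explode along the sequence [3], the dynamics can bifurcate during training [7], and the smoothness constant can be exponential in the horizon [17]. Backpropagation through time is nevertheless the standard training method, and it often succeeds on unstable networks [11]. The question of when it must find a global minimum goes back at least to Bianchini, Gori and Maggini [4], who gave conditions that exclude bad local minima. Such conditions do not imply convergence, because the weights can escape to infinity.

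The available algorithmic guarantees restrict the dynamics. They treat stable linear systems [9], supply the true states at every step [14], or keep a very wide network near its random initialization [2, 5]. Mean-field results assume that training converges [1], and a recent analysis of general architectures beyond the kernel regime gives approximate stationarity [23]. Convergence from an arbitrary initialization is poorly understood even for feedforward networks [15].

Our starting point is an idea of Nguyen and Mondelli [13], which builds on [12]. In a feedforward network, one wide layer with linearly independent outputs yields a Polyak–Łojasiewicz (PL) inequality, provided that the narrow layers above it do not annihilate the error signal. Their initial conditions serve to protect those narrow layers from losing rank. We observe that a narrow *loop* needs no such protection.

**Main contributions.** Theorem 3.2 gives a condition on the wide layer under which gradient descent converges linearly from every initialization of the loop. The weights of the loop may travel arbitrarily far, and the network may be chaotic throughout training.

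Section 3.1 verifies this condition for almost every reservoir with output feedback, the architecture of [10, 20], and shows that the required width is sharp. The inputs may be identical or absent after the first step, so the result covers tasks that need memory over the whole sequence. Section 3.2 treats Elman networks, and gives explicit rates when all weights are trained with a common step size. Section 3.3 shows that a common step size cannot work from every initialization.

**Comparison with related work.** Table 1 lists the closest results. To the best of our knowledge, ours is the first global convergence theorem for backpropagation through time on nonlinear networks with arbitrary initial feedback weights. Our reservoir result uses the same kind of data assumption as [2], namely distinct first inputs. It replaces their polynomial width by a linear one and removes the restriction to the kernel regime. In the other direction, [2] trains the full recurrent matrix at full speed and bounds the number of iterations by a polynomial. We obtain a polynomial iteration count only in Section 3.2.

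| | Nonlinear? | Width | Restriction on the trained recurrent weights |
|---|---|---|---|
| [9] | No | Order of the system | Projected onto a set of stable systems |
| [14] | Yes | State dimension | Fitted one step at a time from true states |
| [2] | Yes | Polynomial in $M,T$ | Stay near a Gaussian initialization |
| [1] | Yes | Mean-field limit | Assumed to converge |
| **Ours (reservoir)** | **Yes** | $\mathbf{2N-1}$ | **None** |
| **Ours (Elman)** | **Yes** | $\mathbf{N}$, **constant state size** | **None** |

*Table 1: Guarantees for training recurrent models. There are $M$ sequences of length $T$, and $N=MT$. Our rows are for scalar outputs, with the remaining weights frozen or trained slowly.*

**Proof techniques.** Applying [13] to the unrolled network would give a product of $T$ smallest singular values, which vanishes when the recurrent matrix is singular. Instead, we view the whole trajectory as the solution of one triangular system. An *upper* bound on the norm of this system gives a *lower* bound on the gradient. A bound of this kind appears in [18] for control problems with fixed dynamics.

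Here the dynamics are trained, and the PL constant decays like $\|W\|^{-2}$. This is the borderline rate at which a trajectory cannot escape to infinity, as in Hadamard's global inverse theorem [8]. We combine it with the path-length argument of [6, 13, 16]. For reservoirs, the wide layer itself depends on the signal in the loop. Since the loop is narrow, a dimension count in the style of [19, 21] shows that the wide layer has full rank for all such signals at once.

## 2 Problem Setup

The data are $M$ sequences of length $T$, and $N=MT$. The rows of the inputs $X\in\mathbb R^{N\times d}$ and of the targets $Y\in\mathbb R^{N\times n_3}$ are indexed by pairs $(i,t)$. The state $H\in\mathbb R^{N\times n_2}$ of the narrow loop and the output $\hat Y$ are given by

$$G=F(H)W,\qquad H=\sigma(G),\qquad \hat Y=HC. \tag{1}$$

Here $W\in\mathbb R^{m\times n_2}$, $C\in\mathbb R^{n_2\times n_3}$, and $F(H)\in\mathbb R^{N\times m}$ is the wide layer. It is *causal*: its row $(i,t)$ depends only on the rows $(i,s)$ of $H$ with $s<t$. Thus (1) has a unique solution, computed forward in time.

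Let $\xi$ collect any other weights that we choose to train, taken from $C$ or from inside $F$. We assume that $F$ has a locally Lipschitz derivative in $(H,\xi)$. The loss is $\Phi=\frac12\|E\|_F^2$ with $E=\hat Y-Y$. Gradient descent (GD) is

$$W_{k+1}=W_k-\eta\nabla_W\Phi,\qquad \xi_{k+1}=\xi_k-\varepsilon\eta\nabla_\xi\Phi,\qquad \varepsilon\ge0.$$

Writing $\xi=\xi_0+\sqrt\varepsilon\,\zeta$, this is ordinary GD on $\theta=(W,\zeta)$, started at $\zeta=0$. We use these coordinates for Theorem 3.2.

**Assumption 2.1 (Topology).** $m\ge N$ and $n_2\ge n_3$.

**Assumption 2.2 (Activation of the loop).** $\sigma(0)=0$, $\sigma'$ takes values in $[\gamma,1]$ for some $\gamma>0$, and $\sigma'$ is $\beta$-Lipschitz.

The identity and the smoothed leaky ReLUs of [13] satisfy Assumption 2.2. We study two instances of (1).

*Reservoir with output feedback.* Here $m=n_1$ and $n_2=n_3$. The wide layer starts from states $F_{i,1}=f_i$ and evolves as

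$$F_{i,t+1}=\phi\big(F_{i,t}J+H_{i,t}B+X_{i,t+1}V+b\big). \tag{2}$$

The standard choice is $\phi=\tanh$, $\sigma=\mathrm{id}$ and $C=I$. The network is then a recurrent network with matrix $J+WB$, and $\Phi$ is its free-running error.

*Elman network with a wide input layer.* Let $S$ be the delay matrix, so that $(SH)_{i,t}=H_{i,t-1}$ and $(SH)_{i,1}=0$. With $V\in\mathbb R^{d\times n_1}$, set

$$F(H)=[\sigma(XV),\,SH],\qquad W=\begin{bmatrix}W_{\rm in}\\ W_{\rm rec}\end{bmatrix}. \tag{3}$$

## 3 Main Results

Let $e_0=\sqrt{2\Phi(\theta_0)}$, and let $\sigma_{\min}$ denote the smallest singular value. We write $DF(H)$ for the derivative of $F$ in $H$.

**Assumption 3.1 (Wide layer).** There are $\lambda,\nu,\Lambda>0$ and $\rho\ge0$ with the following property. Whenever $\|\xi-\xi_0\|_2\le\rho$ and $\|HC-Y\|_F\le e_0$,

$$\sigma_{\min}(F(H))\ge\lambda,\qquad \sigma_{\min}(C)\ge\nu,\qquad \|DF(H)[Z]\|_F\le\Lambda\|Z\|_F\quad\text{for all }Z.$$

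No inequality between $\lambda$, $e_0$ and $W_0$ is required. The following theorem is proved in Section 4.

**Theorem 3.2.** Let Assumptions 2.1, 2.2 and 3.1 hold, and let $W_0$ be arbitrary. Define

$$a_0=\frac1\gamma+\Lambda\|W_0\|_2,\qquad \bar a=a_0\exp\Big(\frac{2\Lambda e_0}{\lambda\nu}\Big),\qquad R=\frac{\bar a-a_0}{\Lambda},\qquad \alpha=\Big(\frac{\lambda\nu}{\bar a}\Big)^2. \tag{4}$$

Suppose that $\varepsilon R^2\le\rho^2$. Let $Q$ be a Lipschitz constant of $\nabla\Phi$ on the closed ball of radius $R$ around $\theta_0$, and let $0<\eta\le\min(1,1/Q)$. Then the iterates stay in this ball and converge to a point $\theta_*$ with zero loss. Moreover,

$$\Phi(\theta_k)\le(1-\eta\alpha)^k\Phi(\theta_0),\qquad \|\theta_k-\theta_*\|_2\le\frac{2e_0}{\sqrt\alpha}(1-\eta\alpha)^{k/2}. \tag{5}$$

If $n_2=n_3$, then (5) also holds with $\alpha=(\lambda\nu/\tilde a)^2$, where

$$\tilde a=\frac1\gamma+\kappa\Lambda^2+\Lambda\sqrt{\|W_0\|_F^2+e_0^2+\kappa/\gamma},\qquad \kappa=\frac{4e_0(\|Y\|_F+e_0)}{\gamma\lambda^2\nu^2}. \tag{6}$$

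The constant $Q$ is finite, since $\Phi$ is a finite composition of maps with locally Lipschitz derivatives. Letting $\eta\to0$ shows that gradient flow satisfies $\Phi(\theta(\tau))\le e^{-\alpha\tau}\Phi(\theta_0)$.

For a given initial loss, amplification by the closed loop does not enter $\alpha$. It does enter $Q$, so the step size may be exponentially small in $T$ when the loop is unstable.

### 3.1 Width $2N-1$ suffices for almost every reservoir

**Theorem 3.3.** Consider the reservoir (2) under Assumption 2.2, with $C_0$ invertible. Suppose that $\phi'$ is positive and locally Lipschitz, and that $f_1,\dots,f_M$ are linearly independent. Fix any $X,B,V,b$, and let

$$\boxed{n_1\ge N+n_2(N-M).} \tag{7}$$

Then, for Lebesgue-almost every $J$:

1. $F(H)$ has rank $N$ for every $H\in\mathbb R^{N\times n_2}$.
2. For every $Y$ and every $W_0$, GD converges geometrically to zero loss whenever $\varepsilon\ge0$ and $\eta>0$ are small enough.

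The proof is in Appendix B.1. The exceptional set of $J$ depends on neither the targets nor $W_0$. In particular, the conclusion holds almost surely for a Gaussian $J$ of any positive variance, including the chaotic regime used in [20].

The condition on the initial states is mild. If $f_i=\phi(X_{i,1}V+b)$ and $\phi$ is analytic and not a polynomial, it holds for almost every $(V,b)$ as soon as the first inputs are distinct (Appendix B.2).

For scalar outputs, (7) holds when $n_1\ge2N-1$. This cannot be improved, even by one neuron (Appendix B.3).

**Proposition 3.4.** Let $M=n_2=n_3=1$, $\phi=\sigma=\mathrm{id}$, $C=1$, $X=0$, $b=0$ and $\varepsilon=0$. Let $f_1$ and $B$ be linearly independent, and let $n_1\le2N-2$. For almost every $J$, there is a target $Y$ for which $\Phi$ has a stationary point with positive loss.

Theorem 3.3 obtains $\lambda$ by compactness and does not quantify it. Explicit values are available for structured reservoirs. Take a linear reservoir without input or bias. Suppose that the vectors $f_iJ^t$ for $0\le t<T$ and the rows of $BJ^t$ for $0\le t<T-1$ are orthonormal, as can be arranged with a cyclic shift. Then $F(H)F(H)^\top\succeq I$ for all $H$, and we may take $\Lambda=\sqrt T$. With $\sigma=\mathrm{id}$, $C=I$ and $\varepsilon=0$, formula (6) makes $1/\alpha$ polynomial in $T$, $e_0$, $\|Y\|_F$ and $\|W_0\|_F$.

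### 3.2 Elman networks: Width $N$ suffices

For the network (3), let $n_1\ge N$ and $\lambda_F=\sigma_{\min}(\sigma(XV_0))$. Adding the columns $SH$ cannot decrease this singular value, and $\|S\|_2\le1$. Hence Assumption 3.1 holds with

$$\lambda=\lambda_F,\qquad \nu=\sigma_{\min}(C_0),\qquad \Lambda=1,\qquad \rho=0,$$

provided that the first two numbers are positive. GD on $(W_{\rm in},W_{\rm rec})$ therefore converges from every initialization, for any hidden size $n_2\ge n_3$. Unlike Theorem 3.3, this requires all $N$ inputs to be distinct.

With a slightly wider input layer, all four weight matrices can share one step size. As in [13], define

$$\lambda_*=\lambda_{\min}\Big(\mathbb E_{v\sim\mathcal N(0,I/d)}\big[\sigma(Xv)\sigma(Xv)^\top\big]\Big).$$

**Theorem 3.5.** Consider (3) under Assumption 2.2, with $\xi=(V,C)$ and $\varepsilon=1$. Let the rows of $X$ have norm $\sqrt d$, let the rows of $Y$ have norm at most $1$, and suppose that $\lambda_*>0$. Let $V_0$ have independent $\mathcal N(0,1/d)$ entries, let $W_{\rm in}^0=0$ and $C_0^\top C_0=I$, and let $W_{\rm rec}^0$ be arbitrary. Set $a_0=1/\gamma+\|W_{\rm rec}^0\|_2$. For $\delta\in(0,1)$, suppose that

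$$n_1\ge\frac{4096}{\lambda_*}\max\Big(N\log\frac{9N}{\lambda_*}\log\frac N\delta,\ \ a_0^2N,\ \ a_0\sqrt N\|X\|_2\Big). \tag{8}$$

Then, with probability at least $1-\delta$:

1. Theorem 3.2 applies with $\alpha\ge n_1\lambda_*/(144a_0^2)$.
2. If also $\|W_{\rm rec}^0\|_2\le1$ and $n_1\ge1024a_0^2NT^2/\lambda_*$, the step size can be chosen so that the number of steps needed to halve the loss is polynomial in $N$, $d$, $\beta$ and $\|V_0\|_F$.

The proof is in Appendix C. When $a_0$ and $\lambda_*$ are of constant order and $\|X\|_2^2=O(N)$, the width (8) is $O(N\log^2N)$ for fixed $\delta$. The last two conditions are the standard scaling for isotropic sub-Gaussian inputs discussed in [13]. The second statement includes orthogonal initialization of the recurrent matrix.

### 3.3 The ratio of step sizes must depend on the initialization

The restriction $\varepsilon R^2\le\rho^2$ cannot be replaced by a universal bound on $\varepsilon$.

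**Proposition 3.6.** Consider the scalar linear Elman network

$$h_0=0,\qquad h_t=u_t+wh_{t-1},\qquad \hat y_t=ch_t,\qquad t=1,\dots,4,$$

with targets $(0,0,-1,1)$. Train $(u,w)$ by gradient flow, and train $c$ at any fixed relative rate $\varepsilon>0$. There is a nonempty open set of initializations from which $\Phi>1/2$ at all times and $w$ is unbounded.

This network has $F(H)=[I_4,SH]$. By Lemma 4.1 below, every stationary point with $c\ne0$ has zero loss. The failure comes from escape to infinity, which is what Theorem 3.2 rules out. The proof is in Appendix D.

## 4 Proof of Theorem 3.2

Let $\odot$ and $\oslash$ denote entrywise multiplication and division. At a given $\theta$, define a linear map on $\mathbb R^{N\times n_2}$ by

$$\mathcal A Z=Z\oslash\sigma'(G)-DF(H)[Z]\,W.$$

Its first term is diagonal and invertible, and its second term is strictly triangular in time. Hence $\mathcal A$ is invertible for every $W$.

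**Lemma 4.1.** Let $P$ solve $\mathcal A^*P=EC^\top$. Then $\nabla_W\Phi=F(H)^\top P$. If the three inequalities of Assumption 3.1 hold at $\theta$, then

$$\|\nabla_W\Phi\|_F\ge\lambda\|P\|_F\ge\frac{\lambda\nu}{1/\gamma+\Lambda\|W\|_2}\,\|E\|_F. \tag{9}$$

**Proof.** Differentiating (1) in $W$ gives $\mathcal A\,\mathrm dH=F(H)\,\mathrm dW$. Therefore

$$\mathrm d\Phi=\langle EC^\top,\mathrm dH\rangle=\langle P,F(H)\,\mathrm dW\rangle,$$

which proves the formula for the gradient. The first inequality in (9) follows from $m\ge N$. Since $n_2\ge n_3$,

$$\nu\|E\|_F\le\|EC^\top\|_F\le\|\mathcal A\|\,\|P\|_F\le(1/\gamma+\Lambda\|W\|_2)\|P\|_F.\qquad\square$$

**Proof of Theorem 3.2.** We may assume $e_0>0$. Set

$$e_k=\sqrt{2\Phi(\theta_k)},\qquad g_k=\|\nabla\Phi(\theta_k)\|_2,\qquad \ell_k=\sum_{j<k}\eta g_j,\qquad a_k=a_0+\Lambda\ell_k.$$

We show by induction that

$$\ell_k<R,\qquad \log\frac{a_k}{a_0}\le\frac{2\Lambda}{\lambda\nu}(e_0-e_k). \tag{10}$$

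Both statements hold for $k=0$. Assume them for $k$. If $e_k=0$, the iterates no longer move, so suppose $e_k>0$.

By (10), we have $e_k\le e_0$ and $\|\xi_k-\xi_0\|_2\le\sqrt\varepsilon R\le\rho$. Thus Assumption 3.1 applies at $\theta_k$. Since $\|W_k\|_2\le\|W_0\|_2+\ell_k$, Lemma 4.1 gives

$$g_k\ge\lambda\nu e_k/a_k. \tag{11}$$

We first shorten the next step, if necessary, so that it stays in the ball. Let

$$s=\min(\eta g_k,\,R-\ell_k)>0,\qquad \theta'=\theta_k-s\,\nabla\Phi(\theta_k)/g_k.$$

The segment $[\theta_k,\theta']$ lies in the ball, and $Qs\le g_k$. By Lemma A.1,

$$\Phi(\theta')\le\Phi(\theta_k)-sg_k+\tfrac12Qs^2\le\Phi(\theta_k)-\tfrac12sg_k.$$

Write $e'=\sqrt{2\Phi(\theta')}$. Then $\Phi(\theta_k)-\Phi(\theta')\le e_k(e_k-e')$, and so

$$e_k-e'\ge\frac{sg_k}{2e_k}\ge\frac{\lambda\nu s}{2a_k}>\frac{\lambda\nu}{2\Lambda}\log\frac{a_k+\Lambda s}{a_k}. \tag{12}$$

Combining this with (10),

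$$\log\frac{a_k+\Lambda s}{a_0}<\frac{2\Lambda}{\lambda\nu}(e_0-e')\le\log\frac{\bar a}{a_0}.$$

It follows that $\ell_k+s<R$. Hence the step was not shortened, $\theta'=\theta_{k+1}$, and (10) holds for $k+1$.

Now $a_k\le\bar a$ for all $k$, so (11) gives $g_k\ge\sqrt\alpha\,e_k$. The descent inequality and the first inequality in (12) yield

$$\Phi(\theta_{k+1})\le\Phi(\theta_k)-\frac\eta2g_k^2\le(1-\eta\alpha)\Phi(\theta_k),\qquad \eta g_k\le\frac{2}{\sqrt\alpha}(e_k-e_{k+1}). \tag{13}$$

The first inequality gives the bound on the loss. Summing the second shows that $\theta_k$ converges and that $\|\theta_k-\theta_*\|_2\le2e_k/\sqrt\alpha$. This proves (5).

Finally, let $n_2=n_3$ and put $w=\sup_k\|W_k\|_F$, which is finite. By Lemma 4.1, (13) also holds with $\sqrt\alpha$ replaced by $\lambda\nu/(1/\gamma+\Lambda w)$. Consequently,

$$\sum_k\eta g_k\le\frac{2e_0(1/\gamma+\Lambda w)}{\lambda\nu},\qquad \sum_k\eta^2g_k^2\le\eta e_0^2\le e_0^2.$$

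Since $C$ is square, the loss controls the whole state. Along the trajectory,

$$\|G\|_F\le\frac{\|H\|_F}{\gamma}\le\frac{\|Y\|_F+e_0}{\gamma\nu}.$$

Moreover, $\langle W,\nabla_W\Phi\rangle=\langle G,P\rangle$, and $\|P\|_F\le g_k/\lambda$ at step $k$. Therefore

$$\|W_{k+1}\|_F^2\le\|W_k\|_F^2+\frac{2(\|Y\|_F+e_0)}{\gamma\lambda\nu}\,\eta g_k+\eta^2g_k^2.$$

Summing gives $w^2\le\|W_0\|_F^2+e_0^2+\kappa(1/\gamma+\Lambda w)$. This quadratic inequality implies $1/\gamma+\Lambda w\le\tilde a$, which proves the last claim. $\square$

## 5 Concluding Remarks

One wide layer makes backpropagation through a narrow loop globally convergent, whatever the initial feedback weights. The results concern the training loss of gradient descent. They do not address generalization, or the recursive least-squares rule of [20]. Three questions remain open:

- For a Gaussian $\tanh$ reservoir, when are $1/\lambda$ and $\Lambda$ polynomial in $T$?
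- Is the exponential factor in (4) necessary when the loop contains unobserved units?
- Does Theorem 3.3 extend to $n_2>n_3$? The rank statement still holds, but the loss no longer confines $H$ to a compact set.

# Supplementary Material (Appendix)

## A Mathematical Tools

**Lemma A.1 (Descent lemma).** If $\nabla f$ is $Q$-Lipschitz on the segment $[x,y]$, then

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac Q2\|y-x\|_2^2.$$

**Lemma A.2 (Easy case of Sard's theorem).** The image of a $C^1$ submanifold of Euclidean space of dimension less than $p$, under a $C^1$ map to $\mathbb R^p$, has Lebesgue measure zero.

**Theorem A.3 (Matrix Chernoff bound [22]).** Let $Z_j$ be independent positive semidefinite $N\times N$ matrices with $\|Z_j\|_2\le L$. If $\lambda_{\min}(\sum_j\mathbb EZ_j)\ge\mu$, then

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_jZ_j\big)\le\mu/2\Big)\le Ne^{-\mu/(8L)}.$$

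## B Proofs for Reservoirs

### B.1 Proof of Theorem 3.3

Order the rows first by time and then by sequence. The first $M$ rows of $F$ are the initial states. For $r>M$,

$$F_r=\phi(F_{r-M}J+H_{r-M}B+X_rV+b).$$

Thus $F_1,\dots,F_r$ are $C^1$ functions of $(J,H_1,\dots,H_{r-M})$. In the space of these variables, let $\Omega_r$ be the open set where $F_1,\dots,F_{r-1}$ are linearly independent. Let $\mathcal Z_r\subset\Omega_r$ be the set where $F_r$ lies in their span.

We claim that $\mathcal Z_r$ is empty or a $C^1$ submanifold of codimension $n_1-r+1$. Near a point of $\mathcal Z_r$, choose $\Pi\in\mathbb R^{n_1\times(n_1-r+1)}$ whose columns form a basis of the orthogonal complement of $F_1,\dots,F_{r-1}$. We can take $\Pi$ to be a smooth function of these rows. Locally, $\mathcal Z_r$ is the zero set of $F_r\Pi$.

By independence, there is a vector $v$ with $F_{r-M}v=1$ and $F_jv=0$ for all other $j<r$. Replace $J$ by $J+vz^\top$, where $z\in\mathbb R^{n_1}$. No row before $r$ has $F_{r-M}$ as its predecessor. By induction on the row index, $F_1,\dots,F_{r-1}$ are unchanged, and hence so is $\Pi$. The argument of $\phi$ in row $r$ is shifted by $z^\top$.

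The derivative of $F_r\Pi$ along these perturbations is therefore

$$z\mapsto z^\top\operatorname{diag}(\phi')\,\Pi.$$

It is surjective because $\phi'>0$. The claim follows from the implicit function theorem.

By (7), for every $M<r\le N$,

$$\dim\mathcal Z_r\le n_1^2+n_2(r-M)-(n_1-r+1)<n_1^2.$$

By Lemma A.2, the projection of $\mathcal Z_r$ onto the variable $J$ has measure zero. If $F(H)$ has rank less than $N$ for some $H$, then its first dependent row places $J$ in one of these projections. This proves the first statement.

For the second, fix such a good $J$, together with $Y$ and $W_0$, and put $\nu=\sigma_{\min}(C_0)/2$. If $\rho\le\nu$, every $H$ considered in Assumption 3.1 lies in the compact ball $\|H\|_F\le(\|Y\|_F+e_0)/\nu$. At $\xi_0$, the function $\sigma_{\min}(F(H))$ has a positive minimum $2\lambda$ on this ball. By uniform continuity, it remains at least $\lambda$ for $\|\xi-\xi_0\|_2\le\rho$, once $\rho>0$ is small enough. The derivative $DF$ is bounded on the same compact set. Thus Assumption 3.1 holds, and Theorem 3.2 applies. $\square$

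### B.2 Independence of the initial states

Let $x_1,\dots,x_M$ be distinct, and choose $v_0$ so that the numbers $\tau_i=\langle x_i,v_0\rangle$ are distinct. Suppose that $\sum_i\mu_i\phi(s\tau_i+b)=0$ for all real $s,b$. Differentiating $j$ times at $s=0$ gives

$$\phi^{(j)}(b)\sum_i\mu_i\tau_i^j=0.$$

No derivative of $\phi$ vanishes identically, so the Vandermonde determinant gives $\mu=0$. Hence some choice of $M$ neurons makes an $M\times M$ minor of the matrix of initial states nonzero. This minor is analytic in $(V,b)$, so it is nonzero almost everywhere. $\square$

### B.3 Proof of Proposition 3.4

Write $f=f_1$. For almost every $J$, the vectors $fJ^j$ and $BJ^j$ with $0\le j\le N-2$ span $\mathbb R^{n_1}$. To see this, extend $v_1=f$, $v_2=B$ to a basis. The vectors span when $v_jJ=v_{j+2}$, with $v_j=0$ for $j>n_1$. Thus one of their maximal minors is a nonzero polynomial in $J$.

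For such a $J$, there are coefficients with $\mu_N=1$ and

$$\sum_{t=1}^N\mu_tfJ^{t-1}+\sum_{j=0}^{N-2}\omega_jBJ^j=0.$$

On the other hand, $F_t(H)=fJ^{t-1}+\sum_{s<t}H_sBJ^{t-1-s}$, and so

$$\sum_{t=1}^N\mu_tF_t(H)=\sum_{t=1}^N\mu_tfJ^{t-1}+\sum_{j=0}^{N-2}\Big(\sum_{t=j+2}^N\mu_tH_{t-1-j}\Big)BJ^j.$$

The bracket equals $H_{N-1-j}$ plus terms with smaller indices. We can therefore choose $H_1,\dots,H_{N-1}$ in turn so that it equals $\omega_j$ for every $j$. The rows of $F(H)$ are then dependent.

Let $r$ be the first dependent row. The earlier rows are independent, so some $W$ satisfies $F_t(H)W=H_t$ for all $t<r$. The network with these weights reproduces the first $r$ rows of $F(H)$. Its wide layer $F$ thus has rank less than $N$.

Choose $P\ne0$ with $F^\top P=0$, and set $Y=\hat Y-\mathcal A^*P$. Then $E=\mathcal A^*P\ne0$, while $\nabla_W\Phi=0$ by Lemma 4.1. $\square$

## C Proofs for Elman Networks

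We first bound the smoothness constant. Write $F_V=\sigma(XV)$.

**Lemma C.1.** Consider (3) with $\xi=(V,C)$ and $\varepsilon=1$. On a set of parameters, suppose that $\|W_{\rm rec}\|_2\le w$, and that $K\ge1$ bounds each of

$$\beta,\quad\|X\|_2,\quad\|Y\|_F,\quad\|F_V\|_F,\quad\|W_{\rm in}\|_2,\quad\|C\|_2.$$

Let $\Gamma=\sum_{t=0}^{T-1}w^t$. Then $\nabla\Phi$ is $64\Gamma^6K^9$-Lipschitz on this set.

**Proof.** The equation for $P$ reads $P=\sigma'(G)\odot Z$, where $Z=EC^\top+S^\top PW_{\rm rec}^\top$. The gradients in $W_{\rm in}$, $W_{\rm rec}$, $C$ and $V$ are

$$F_V^\top P,\qquad (SH)^\top P,\qquad H^\top E,\qquad X^\top\big(\sigma'(XV)\odot(PW_{\rm in}^\top)\big).$$

We repeatedly use the following fact. If a linear map $\mathcal L$ has norm at most $w$ and its $T$-th power vanishes, then $\|(I-\mathcal L)^{-1}\|\le\Gamma$. Also, $\sigma(G)-\sigma(\tilde G)$ is an entrywise multiple of $G-\tilde G$, with factors in $[\gamma,1]$. In Frobenius norm, these facts give

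$$\|H\|\le\|G\|\le\Gamma K^2,\qquad \|E\|\le2\Gamma K^3,\qquad \|P\|\le\|Z\|\le2\Gamma^2K^4.$$

Take two parameter vectors at distance $D$, and let $\Delta$ denote the difference of a quantity between them. Subtracting the forward equations, and then the backward equations, gives

$$\begin{aligned}
\|\Delta F_V\|&\le KD,\\
\|\Delta H\|\le\|\Delta G\|&\le\Gamma(K^2+K+\Gamma K^2)D\le3\Gamma^2K^2D,\\
\|\Delta E\|&\le4\Gamma^2K^3D,\\
\|\Delta P\|&\le\Gamma\big(4\Gamma^2K^4+2\Gamma K^3+2\Gamma^2K^4+6\Gamma^4K^7\big)D\le14\Gamma^5K^7D.
\end{aligned}$$

The four terms in the last line come from the changes in $E$, $C$, $W_{\rm rec}$ and $\sigma'(G)$. Hence the four gradients change by at most

$$16\Gamma^5K^8D,\qquad 20\Gamma^6K^9D,\qquad 10\Gamma^3K^5D,\qquad 18\Gamma^5K^9D.$$

Their sum is at most $64\Gamma^6K^9D$. $\square$

**Proof of Theorem 3.5.** We bound $\lambda_F$ by truncation and the matrix Chernoff bound, as in [13]. Note that $\lambda_*\le1$, since $|\sigma(x)|\le|x|$.

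Let $v\sim\mathcal N(0,I/d)$ and $z=\|Xv\|_2^2/N$. Each entry of $Xv$ is standard normal, so Jensen's inequality gives $\mathbb Ee^{z/4}\le\sqrt2$. Put $\tau=8\log(9N/\lambda_*)$. The function $ze^{-z/4}$ decreases for $z\ge4$, and $\tau e^{-\tau/8}\le3$. Thus

$$\big\|\mathbb E\big[\sigma(Xv)\sigma(Xv)^\top\mathbf 1_{z>\tau}\big]\big\|_2\le N\,\mathbb E[z\mathbf 1_{z>\tau}]\le\sqrt2N\tau e^{-\tau/4}\le\lambda_*/2.$$

Apply Theorem A.3 to the $n_1$ truncated matrices, with $L=N\tau$ and $\mu=n_1\lambda_*/2$. By (8), with probability at least $1-\delta$,

$$\lambda_F^2\ge n_1\lambda_*/4\ge1024\max\big(a_0^2N,\ a_0\sqrt N\|X\|_2\big).$$

Singular values are 1-Lipschitz in the operator norm. Hence Assumption 3.1 holds with

$$\lambda=\frac{\lambda_F}2,\qquad \nu=\frac12,\qquad \Lambda=1,\qquad \rho=\min\Big(\frac12,\frac{\lambda_F}{2\|X\|_2}\Big).$$

Since $W_{\rm in}^0=0$, the initial output is zero, and $e_0\le\sqrt N$. The exponent in (4) is $8e_0/\lambda_F\le1/4$. Therefore

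$$R\le16a_0\sqrt N/\lambda_F\le\rho.$$

Thus Theorem 3.2 applies with $\varepsilon=1$. Moreover $\bar a=a_0+R\le3a_0/2$, which gives $\alpha\ge\lambda_F^2/(36a_0^2)$. This proves the first statement.

Under the additional hypotheses, $R\le1/T$. On the ball of Theorem 3.2 we then have $\|W_{\rm rec}\|_2\le1+1/T$, so $\Gamma\le3T\le3N$. Lemma C.1 applies with

$$K=2+\beta+\sqrt{Nd}\,(1+\|V_0\|_F).$$

Take $\eta=1/(64\Gamma^6K^9)$. Since $\alpha\ge1$, (13) shows that the loss halves within $\lceil1/\eta\rceil$ steps. $\square$

## D Proof of Proposition 3.6

Here $\nabla\Phi$ is the gradient in $(u,w,c)$, and all implied constants are absolute. The flow exists for all times, since $\Phi\ge0$ bounds the time integral of its squared speed. Let $r=\hat y-(0,0,-1,1)$ and

$$\Delta=\Phi-\tfrac12=\tfrac12(\hat y_4-1)^2+\hat y_3+\tfrac12(\hat y_1^2+\hat y_2^2+\hat y_3^2).$$

For a large absolute constant $w_*$, consider the region

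$$\mathcal U=\big\{\|u-(1,0,0,0)\|_2\le\tfrac12,\quad w\ge w_*,\quad \Delta\le\tfrac18\big\}.$$

*Step 1: the loss in $\mathcal U$.* In this region,

$$h_t=u_1w^{t-1}\big(1+O(1/w)\big)>0,\qquad s_t:=w\,\partial_w\log h_t=t-1+O(1/w).$$

If $c\le0$, then $\Delta\ge\frac12(1+|\hat y_4|)^2-|\hat y_4|\ge\frac12$, which is excluded. Hence all outputs are positive, and $|\hat y_4-1|\le\frac12$. It follows that

$$c\asymp w^{-3},\qquad \Delta\ge\hat y_3\asymp w^{-1}. \tag{14}$$

*Step 2: a lower bound on the gradient.* We have $c\,\partial_c\Phi=\sum_tr_t\hat y_t$ and $w\,\partial_w\Phi=\sum_ts_tr_t\hat y_t$. Since $r_t\hat y_t>0$ for $t\le3$,

$$s_4\,c\,\partial_c\Phi-w\,\partial_w\Phi=\sum_{t\le3}(s_4-s_t)r_t\hat y_t\ge\tfrac12\hat y_3.$$

By (14), this gives $\|\nabla\Phi\|_2\gtrsim w^{-2}$.

*Step 3: an upper bound on the gradient in $u$.* Let $p=\nabla_u\Phi$. The backward recursion is $p_t=cr_t+wp_{t+1}$. Solving it for $p_{t+1}$ shows that $|p_t|\lesssim(|p_1|+c)/w$ for $t\ge2$.

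The output is linear in each of $u$ and $c$, so $\sum_tu_tp_t=c\,\partial_c\Phi$. Using $u_1\ge\frac12$ and taking $w_*$ large, we obtain

$$\|p\|_2\lesssim c\|\nabla\Phi\|_2+c/w\lesssim\|\nabla\Phi\|_2^2,$$

where the last inequality uses (14) and Step 2.

*Step 4: the flow stays in $\mathcal U$.* Along the flow, $-\dot\Delta\ge\min(1,\varepsilon)\|\nabla\Phi\|_2^2$. As long as the flow remains in $\mathcal U$, Step 3 and (14) give

$$\|u(\tau)-u(0)\|_2\lesssim\frac{\Delta(0)}{\min(1,\varepsilon)},\qquad w(\tau)\gtrsim\frac1{\Delta(0)},\qquad \Delta(\tau)\le\Delta(0).$$

Thus it never reaches the boundary of $\mathcal U$ if $\|u(0)-(1,0,0,0)\|_2<\frac14$, $w(0)>w_*$, and $\Delta(0)$ is below a small threshold depending on $\varepsilon$. These conditions define an open set. It contains the point $u=(1,0,0,0)$, $c=w^{-3}$ for all large $w$.

By (14), $\Phi>\frac12$ at all times. Finally, Step 2 gives $\int_0^\infty w^{-4}\,\mathrm d\tau<\infty$, so $w$ is unbounded. $\square$
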